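# Consecutive k-cycles. Exact diameters and quasi-polynomiality from a linear starting point

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $D_k(n)$ be the diameter of the Cayley graph generated by the consecutive cycles $(i,i+1,\dots,i+k-1)\in S_n$ and their inverses. Chervov et al. determined it up to an error $O(n)$ and conjectured that it is a quasi-polynomial for $n\ge 2k$. We prove that
$$D_k(n)=\Big\lceil \frac{n(n-1)-2}{2(k-1)}\Big\rceil+[k\text{ even}]$$
for every $k\ge3$ and all $n\ge Ck$, where $C$ is an absolute constant. This gives quasi-polynomiality with the predicted periods. The predicted starting point $2k$ is false for large $k$. We also find the exact God's number of the Schreier graphs on binary words with at least $2(k-1)$ letters of each kind.

## 1. Introduction

A consecutive $k$-cycle is a product of $k-1$ neighbor transpositions, and the neighbor transposition graph has diameter $\binom n2$. One therefore expects $D_k(n)$ to be close to $\binom n2/(k-1)$. This is the "$(k-1)$-shrinkage principle" of [Chervov2026]. Section 8.3 of that paper gives, for fixed $k$ and $n>3k$,
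$$\Big\lceil \frac{n(n-1)-2}{2(k-1)}\Big\rceil\le D_k(n)\le \frac{n(n-1)}{2(k-1)}+O(n).\tag{1}$$
Section 8.5 conjectures that the error term is periodic in $n$ for $n\ge2k$. Here we close the gap in (1).

**Brief outline of the main ideas.** **(1)** Every pair of letters receives a budget of one crossing, and the total budget must not be exceeded by more than a rounding error. **(2)** Any block can be sorted within its budget by jumps of monotone lengths. **(3)** Such jumps can be performed by $k$-cycles while the block crosses a second block, which gets scrambled. In this way all disorder is moved into a single block of size $O(k)$. **(4)** That block is sorted without side effects, by storing its jump lengths in Young diagrams and cancelling the diagrams in a bounded number of steps.

### 1.1. Main result

Put
$$F_k(n)=\Big\lceil \frac{n(n-1)-2}{2(k-1)}\Big\rceil+\begin{cases}1,&k\text{ even},\\0,&k\text{ odd}.\end{cases}$$

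**Theorem 1.** *For all $k\ge3$ and $n\ge10^{11}k$ we have $D_k(n)=F_k(n)$.*

The constant is not optimized. For $k=3,5,6,7$ the formula agrees with the expressions in [Chervov2026, §8.5]. For $k=4$ it agrees with the computed table in §8.9 of that paper for $n\ge7$; the constant $-1$ printed in its §8.5 should be $+1$.

### 1.2. List of contributions

- **Exact diameters.** Theorem 1 holds uniformly in $k$, which may grow linearly with $n$.
- **Periods and last layer.** The conjectured periods are correct, and the last layer contains the reversal or a near-reversal (Corollary 12).
- **Starting point.** For large $k$ the formula fails at $n=2k$, by an unbounded amount (Theorem 13). So the linear order of the threshold in Theorem 1 is optimal.
- **Schreier graphs.** Theorem 4 gives the God's number of $S_n/(S_a\times S_b)$ for all $k$ and all $a,b\ge2(k-1)$.

### 1.3. Organization of the paper

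Section 2 proves the lower bound. Section 3 treats binary words. Sections 4 and 5 construct two sorting procedures, and Section 6 combines them into the upper bound. Section 7 discusses the quasi-polynomials. Standard background is collected in Section 8.

## 2. Consecutive k-cycles. Jumps, costs and the lower bound

**Section outline.** We fix the terminology and add a parity argument to the lower bound in (1).

**Generators definition.** Throughout, $m=k-1$ and $N=\binom n2$. Permutations are written as words.

A *jump of length* $\ell\ge0$ carries one letter past $\ell$ neighboring letters, to the left or to the right. The generators are exactly the jumps of length $m$, which we call *moves*. For $n\ge2k$ they generate $S_n$ if $k$ is even and $A_n$ if $k$ is odd (Section 8).

A jump is *legal* if $m\mid\ell$. It is then a product of $\ell/m$ moves. A *route* is a sequence of legal jumps. Its *cost* is the sum of their lengths, that is, $m$ times the number of moves. Routes can be reversed in time and mirrored.

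If $m$ divides $|U|$ or $|V|$, there is a route $UV\to VU$ of cost $|U||V|$: the letters of one block jump in turn over the other block. We call it an *exchange*.

**Related works.** Besides (1), [Chervov2026] states the formula for $k=3$ without proof and fits formulas for $4\le k\le7$ to computed data. The case $k=4$ was considered earlier in [Chervov2025]. Eventual quasi-polynomiality is proved in [Smolensky2026] for a different family of generating sets, the conjugacy classes of fixed cycle type. Sorting by jumps of length at most two is studied in [Heath2000], and sorting by reversals of fixed length in [Chen1996]. Our plan of reserving a small structure to remove the final error follows the absorbing method of extremal combinatorics [Rödl2006].

Let $R$ be the reversal, and let $R'$ be $R$ with two neighboring letters transposed.

**Proposition 2.** *For $n\ge 2k$, one of $R,R'$ lies in the group and has word length at least $F_k(n)$.*

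*Proof.* These permutations have $N$ and $N-1$ inversions. A move changes the number of inversions by at most $m$. As in [Chervov2026], each of them that lies in the group therefore has length at least $\lceil (N-1)/m\rceil$.

For odd $k$, one of them is even, which suffices. For even $k$, both lie in the group and all generators are odd. Their lengths then have different parities, so one of them is at least $\lceil (N-1)/m\rceil+1$. ∎

## 3. Schreier coset graph: $S_n/(S_a\times S_b)$. Exact God's number

**Section outline.** We find the worst-case number of moves needed to sort a binary word. Then we show that a "hook" of inversions can be left unsorted, and that its whole cost is saved.

Consider a word with $a$ ones and $b$ zeros. Let $d_i$ be the number of zeros to the right of the $i$-th one. The sorted word $0^b1^a$ has all $d_i=0$.

**Lemma 3.**

(i) *Suppose that $j+m-1\le a$ and at least $m$ letters precede the $j$-th one. Then $d_j$ moves, all leftward jumps of zeros, produce a word ending in $1^m$. Its list $(d_i)$ is obtained by deleting $d_j,\dots,d_{j+m-1}$, appending $m$ zeros, and possibly decreasing some of $d_1,\dots,d_{j-1}$.*

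(ii) *A word ending in $1^m$ can be sorted in $\sum_i\lceil d_i/m\rceil$ moves.*

*Proof.* (i) Take the zeros between the $j$-th and $(j+m-1)$-th ones from left to right, and move each once to the left. Each lands before the $j$-th one, so these $m$ ones now form a run. Carry the run to the right end using $1^m0\to01^m$ and $1^m1=1\,1^m$. Every zero after the $j$-th one has moved exactly once.

(ii) The last one with $d_i>0$ moves right $\lceil d_i/m\rceil$ times. It overshoots the last zero by fewer than $m$ letters, so it lands in the final run. Repeat. ∎

**Theorem 4.** *Let $a,b\ge2m$ have remainders $r,s$ modulo $m$. The greatest distance from $0^b1^a$ to a word with $a$ ones and $b$ zeros is*
$$\frac{ab-rs}{m}+\min(r,s).$$
*In particular, if $m\mid a$ or $m\mid b$, every such word can be sorted at cost at most $ab$.*

*Proof.* Mirroring a word and swapping $0$ with $1$ interchanges $a$ and $b$. So assume $r\le s$.

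*Lower bound.* We use the familiar diagonal coloring from the theory of tilings by bars. Let $h_g$ be the number of ones among the first $g$ letters, and let $\Phi$ be the sum of $h_g$ over $0<g<a+b$ with $g\equiv r\pmod m$. A move affects only $m$ consecutive numbers $h_g$, each by at most one. So it changes $\Phi$ by at most one.

The difference $\Phi(1^a0^b)-\Phi(0^b1^a)$ counts the pairs $(i,j)\in[1,a]\times[0,b-1]$ with $i+j\equiv r \pmod m$. The corner $[1,r]\times[0,s-1]$ contains $r$ such pairs. The rest of the rectangle is tiled by bars of length $m$, and each bar contains one.

*Upper bound.* By the symmetric form of Lemma 3(i) with $j=m+1$, at most $a$ moves make the word start with $0^m$. Now apply Lemma 3(i) with $j=1$ a total of $\lfloor a/m\rfloor$ times. The prefix $0^m$ survives, so each application takes at most $b-m$ moves. At most $r$ nonzero $d_i$ remain, each at most $b-m$, and we finish by Lemma 3(ii). The total is at most
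$$a+\lfloor a/m\rfloor(b-m)+r(\lceil b/m\rceil-1)=\lfloor a/m\rfloor b+r\lceil b/m\rceil=\frac{ab-rs}m+r.\qquad∎$$

This is the eccentricity of the sorted word, which is the central state of [Chervov2026]. For $a,b\ge2m$ it reproduces the formulas fitted there for $k=3,4$, and for balanced words with $k\le6$.

**Lemma 5 (hook).** *Let $m\mid x$, $m\mid b$, $1\le z\le x$ and $a,b\ge6x$. Every word with $a+x$ ones and $b+z$ zeros can be brought to $1^x0^b1^a0^z$ at cost at most $ab$.*

*Proof.* Let $t$ zeros precede the $x$-th one. Taking them from right to left, move each to the right until it has passed that one. Each needs at most $x/m$ moves and overshoots by fewer than $m$ letters. The word now starts with $1^x$, and each of its first $t$ zeros is preceded by fewer than $x+m$ ones.

In the new word, let $u\le a$ ones follow the $z$-th zero from the right. Move them to the left in the same way, using at most $x/m$ moves each. They pass none of the first $b-m$ zeros.

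After at most $(t+u)x/m$ moves we have a word $1^xW0^z$. Consider the list $(d_i)$ of $W$. Since $t\le b+z\le2(b-m)$, it satisfies
$$d_{m+1}\le b-\min(t,b-m)\le b-t/2,\qquad d_i<m\ \text{ for } i>a-u.$$

Apply Lemma 3(i) to $W$ with $j=m+1$ a total of $2x/m$ times. This takes at most $2xb/m-tx/m$ moves and deletes $d_{m+1},\dots,d_{m+2x}$.

Of the other $a-2x$ entries, at least $\min(u,a-2x-m)\ge u/2$ are smaller than $m$. So the number of moves used by Lemma 3(ii) to finish sorting $W$ is at most
$$(a-2x)\frac bm-\frac u2\Big(\frac bm-1\Big)\le(a-2x)\frac bm-\frac{ux}m .$$
The three bounds add up to $ab/m$ moves. ∎

## 4. Sweeps. Sorting one block while it crosses another

**Section outline.** From now on all letters are distinct. We sort a block by jumps of monotone lengths, and then make these jumps legal.

A *cut* divides a word as $X^-|X^+$. A *right sweep* is a sequence of jumps, each of which removes a letter from $X^-$ and inserts it into $X^+$. These jumps need not be legal. A *left sweep* takes letters from $X^+$ to $X^-$. The symbols $X^\pm$ always denote the current contents of the two sides.

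**Lemma 6.** *Let $X'$ be a rearrangement of a word $X$ of length $s$. There are two right sweeps from $X|\varnothing$ to $\varnothing|X'$:*

- *a rising one, with lengths $\ell_1\le\dots\le\ell_s$ and $\ell_i\le i-1$;*
- *a falling one, with lengths $\ell_1\ge\dots\ge\ell_s$ and $\ell_i\le s-i$.*

*Proof.* Name the letters so that $X'$ is increasing, and keep $X^+$ increasing. The jump of $x\in X^-$ would have length
$$g(x)=\#\{y\in X^-\text{ to the right of }x\}+\#\{y\in X^+:y<x\}.$$
At each step send the leftmost letter $y$ that minimizes $g$. At step $i$ the rightmost letter of $X^-$ has $g\le i-1$, so $\ell_i\le i-1$.

Sending $y$ lowers $g(x)$ by at most one, and only if $x$ is to the left of $y$. In that case $g(x)>g(y)$ beforehand. Hence the minimum of $g$ never decreases, and the sweep is rising.

For the falling sweep, take a rising sweep from the mirror image of $X'$ to that of $X$. Then mirror it and reverse time. ∎

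**Proposition 7.** *Let $4m$ divide $|U|$, let $|W|>2m$, and let $U'$ be any rearrangement of $U$. There is a route $UW\to\widetilde WU'$ of cost at most $|U||W|+\binom{|U|}2$, where $\widetilde W$ is some rearrangement of $W$. The sequence of generators depends only on $|W|$ and on the permutation of positions taking $U$ to $U'$.*

*Proof.* Put $h=2m$.

*Two pieces.* Suppose first that $|X|=|Y|=h$ and $|W|=h+1$. Choose a falling sweep $X\to X'$ and a rising sweep $Y\to Y'$, for arbitrary rearrangements $X',Y'$. Write the word $XYW$ as
$$X^-\,W^-\,X^+\,Y^-\,W^+\,Y^+,$$
where $W^-,X^+,Y^+$ are initially empty. We perform rounds $j=0,\dots,h$. At the start of round $j$ we have $|W^-|=j$ and $|W^+|=h+1-j$.

First perform all jumps of length $h-j$ in the sweep of $X$, and all jumps of length $j-1$ in the sweep of $Y$. The former also pass $W^-$ and the latter also pass $W^+$. So all of them have actual length $h$.

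By the bounds in Lemma 6, now $|X^+|\le j$ and $|Y^-|\le h-j$. We can therefore write
$$h-|X^+|-|Y^-|=e+e',\qquad 0\le e\le h-j,\quad0\le e'\le j.$$
End the round by letting the $(e+1)$-th letter of $W^+$ jump left into $W^-$. It passes $e$ letters of $W^+$, all of $Y^-$ and $X^+$, and $e'$ letters of $W^-$. This jump also has length $h$.

After round $h$ the word is $\widetilde WX'Y'$. The cost is
$$h(3h+1)=2h(h+1)+2\binom h2.$$

*General case.* Divide $U'$ into $t$ consecutive pieces of length $h$, where $t$ is even. By Theorem 4 we can separate the letters of the first piece from the rest of $U$, then those of the second piece, and so on. This costs at most $\binom t2h^2$.

Now take the pieces in adjacent pairs, starting from the right. Each pair crosses the first $h+1$ letters of the current $W$ by the procedure above, and the remaining letters by an exchange. Since $\binom t2h^2+t\binom h2=\binom{|U|}2$, the bound follows. ∎

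## 5. Young diagrams. Sorting one block without side effects

**Section outline.** Proposition 7 scrambles $W$, so it cannot deal with the last unsorted block. Here we prove the following replacement. Put
$$M=8m,\qquad L=3M,\qquad \omega=\begin{cases}m-2,&m\text{ even},\\2m-2,&m\text{ odd}.\end{cases}$$

**Proposition 8.** *Let $m\le|X|<7m$, and let $X'$ be a rearrangement of $X$, by an even permutation if $m$ is even. Let $Y_1,\dots,Y_c$ be blocks of length $L$, where $c=175$. There is a route*
$$XY_1\cdots Y_c\to Y_c\cdots Y_1X'$$
*of cost at most $\binom{|X|}2+c|X|L+\binom c2L^2+\omega$.*

### 5.1. Registers

A *diagram* is a sequence of integers $L\ge\alpha_1\ge\dots\ge\alpha_L\ge0$. Its conjugate is $\alpha^\top$, and its complement is given by $\bar\alpha_i=L-\alpha_{L+1-i}$. These two operations commute. We write $\alpha+\beta$ for the row-wise sum and $\alpha\cup\beta$ for the union of the nonzero parts. Thus $(\alpha+\beta)^\top=\alpha^\top\cup\beta^\top$.

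**Lemma 9 (crossing).** *Let $\alpha$ be a diagram and $\sigma=\pm1$. Suppose that we are given*

- *a right sweep $X\to X'$ with lengths congruent to $\sigma\alpha_1,\dots,\sigma\alpha_L$ modulo $m$;*
- *a left sweep $Z\to Z'$ with lengths congruent to $\sigma\bar\alpha^\top_1,\dots,\sigma\bar\alpha^\top_L$ modulo $m$.*

*Suppose that $m$ divides the initial lengths of $X^\pm$ and $Z^\pm$. Then there is a route $XZ\to Z'X'$ in which each letter of $X$ passes each letter of $Z$ once, and the only other passings are those of the two sweeps.*

*If $\sigma=1$, then $|X^-|$ may be arbitrary, and final jumps with $\alpha_i=0$ may be absent.*

*Proof.* Schedule the $i$-th jump in $X$ after exactly $L-\alpha_i$ jumps in $Z$. The number of jumps in $X$ before the $j$-th jump in $Z$ is then
$$\#\{i:L-\alpha_i<j\}=\alpha^\top_{L+1-j}=L-\bar\alpha^\top_j.$$

For $\sigma=1$, use an exchange to reach $X^-Z^-X^+Z^+$, and run the schedule. The $i$-th jump in $X$ passes an additional $|Z^-|\equiv-\alpha_i$ letters. The $j$-th jump in $Z$ passes an additional $|X^+|\equiv-\bar\alpha^\top_j$ letters. So all jumps are legal. The length of $X^-$ plays no role, and the jumps with $\alpha_i=0$ come last.

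For $\sigma=-1$, use exchanges to reach $Z^-X^-Z^+X^+$. The additional lengths are now $|Z^+|\equiv\alpha_i$ and $|X^-|\equiv\bar\alpha_j^\top$, so again all jumps are legal.

Finish by exchanges, which are available because $m$ again divides $|Z^\pm|$. Letters of $X$ pass letters of $Z$ only from left to right, so each such pair passes exactly once. ∎

A *register* consists of two adjacent blocks $PQ$ of length $L$, which may become interleaved while each keeps its own order. It *holds* $\alpha$ if the $i$-th letter of $P$ from the right has passed $\alpha_i$ letters of $Q$. Equivalently, the $j$-th letter of $Q$ from the left has passed $\alpha_j^\top$ letters of $P$. It is *empty* in the state $PQ$ and *finished* in the state $QP$.

An empty register is loaded with $\alpha$ by a right sweep with lengths $\alpha_i$, or by a left sweep with lengths $\alpha^\top_j$. The cut lies between $P$ and $Q$.

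A register holding $\alpha$ is finished by a right sweep with lengths $L-\alpha_i$, with the cut at its right end. It is also finished by a left sweep with lengths $L-\alpha_j^\top$, with the cut at its left end.

Lemma 9 therefore gives two operations.

- **Creation.** Two adjacent empty registers can cross and come out holding $\alpha$ and $\bar\alpha$.
- **Cancellation.** Two adjacent registers holding $\alpha$ and $\bar\alpha$ can cross and come out finished.

Call a route on a row of blocks *clean* if letters of the same block never pass each other, and letters of different blocks pass at most once.

**Lemma 10.** *Suppose that diagrams satisfy*
$$\alpha^1*\dots*\alpha^p=\beta^1*\dots*\beta^q,$$
*where $*$ is either $\cup$ throughout or $+$ throughout. A row of $2(p+2q)+p(p+q)+1$ blocks of length $L$ can be grouped into $p+2q$ registers and one further group, the carrier, so that a clean route has the following result.*

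*Every group is contiguous. The carrier is a concatenation of its blocks. Of the registers, $q$ are finished, and the others hold $\alpha^1,\dots,\alpha^p,\bar\beta^1,\dots,\bar\beta^q$.*

*Proof.* Mirroring a register conjugates its diagram, so it suffices to treat $\cup$.

Arrange $q$ pairs of registers, then $p$ registers, then the carrier $PQ$. Here $Q$ is one block and $P$ consists of $p(p+q)$ blocks. Use creation to load the $i$-th pair from the right with $\beta^i$ and $\bar\beta^i$.

The carrier now travels left. It loads the $p$ empty registers with $\alpha^1,\dots,\alpha^p$, and then finishes the registers holding $\beta^1,\dots,\beta^q$. It passes the other $q$ registers by exchanges. To apply Lemma 9 at these $p+q$ crossings, we must supply the left sweeps of the carrier.

Put $H=pL$. For $0\le t\le p+q$ and $1\le j\le L$, define
$$S_t(j)=\sum_{i\le\min(t,p)}(\alpha^i)^\top_{L+1-j}-\sum_{i\le t-p}(\beta^i)^\top_{L+1-j},\qquad e_t(j)=tH-S_t(j).$$
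For $t\ge p$, the hypothesis gives $S_t(j)=\sum_{i>t-p}(\beta^i)^\top_{L+1-j}$. Hence every $S_t$ is nondecreasing in $j$, with values in $[0,H]$, and $S_0=S_{p+q}=0$.

After crossing number $t$, let the $j$-th letter of $Q$ have passed $e_t(j)$ letters of $P$. Since $e_t$ is nonincreasing in $j$, the order of $Q$ is preserved. Also
$$e_{t-1}(j)\le(t-1)H\le e_t(j).$$
So step $t$ is a left sweep over the cut that has $Q$ and $(t-1)H$ letters of $P$ on its right. Both sides have length divisible by $m$.

The jump lengths $e_t(j)-e_{t-1}(j)$ are congruent to $(\bar\alpha^t)^\top_j$ for $t\le p$, and to $-(\bar\beta^{t-p})^\top_j$ for $t>p$. This is what Lemma 9 requires. The carrier ends as $QP$. ∎

### 5.2. A fixed point for doubling

Repeatedly adding the parts of a partition in pairs reduces it to one part in about $\log M$ rounds. The next lemma lets us perform such a reduction in a single round. This is what makes the threshold in Theorem 1 linear.

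**Lemma 11.** *Let $\lambda$ be a multiset of at most $M$ elements of $\mathbb Z_M$. There are multisets $\mu$ and $\varepsilon$, with at most $M$ and $3M$ elements respectively, such that*
$$\lambda\cup2\mu\cup\varepsilon=\mu\cup\mu\cup(\varepsilon+1)$$
*as multisets in $\mathbb Z_M$. Here doubling and adding $1$ are applied to each element.*

*Proof.* For functions on $\mathbb Z_M$ put
$$\Delta h(y)=\sum_{2x=y}h(x),\qquad\partial\theta(x)=\theta(x-1)-\theta(x).$$
Let $f$ be the multiplicity function of $\lambda$. We need nonnegative integer functions $h,E$ with $f+\Delta h-2h=\partial E$.

The real function $g=\sum_{j\ge0}2^{-j-1}\Delta^jf$ is nonnegative, has the same total mass as $f$, and satisfies $f+\Delta g-2g=0$.

For $0\le x<M$, let $G(x)=g(0)+\dots+g(x)$, and let $\theta(x)$ be its fractional part. Put $G(-1)=0$. Since $\theta(M-1)=0$, the function $h=g+\partial\theta$ satisfies
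$$h(x)=\lfloor G(x)\rfloor-\lfloor G(x-1)\rfloor.$$
So $h$ is a nonnegative integer function of mass at most $M$.

Write $\delta_x$ for the unit mass at $x$. Then $\partial\delta_x=\delta_{x+1}-\delta_x$, so $\Delta\partial\theta=\partial\psi$ for
$$\psi=\sum_x\theta(x)(\delta_{2x}+\delta_{2x+1}).$$
Every residue occurs twice in this sum, so $0\le\psi<2$.

Thus $f+\Delta h-2h=\partial\varphi$, where $\varphi=\psi-2\theta$ takes values in $(-2,2)$. The left side is integer-valued. Hence $E=\varphi-\min\varphi$ takes values in $\{0,1,2,3\}$. ∎

### 5.3. Proof of Proposition 8

**Step 1 (three sweeps).** Take a falling sweep $X\to X'$. Its lengths form a diagram $\lambda^3$ with $|\lambda^3|\le\binom{|X|}2$, and $|\lambda^3|$ is even if $m$ is even. So there is an integer $w\ge0$ with
$$2w\le\omega,\qquad m\mid|\lambda^3|+2w.$$

Precede this sweep by two others that together do nothing. In the first, a letter $x$ jumps over the last $w$ letters of $X$. In the second, these $w$ letters jump back over $x$, from right to left. Their diagrams are $\lambda^1=(w)$ and $\lambda^2=(1^w)$.

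All three are right sweeps that start with the cut at the right end of $X$. By Lemma 9, the word $X$ can cross three empty registers and become $X'$. The registers are left holding $\bar\lambda^1,\bar\lambda^2,\bar\lambda^3$. This uses the first six blocks.

**Step 2 (four identities).** The partition $\lambda^1\cup\lambda^2\cup\lambda^3$ has fewer than $M$ parts, all smaller than $M$. Apply Lemma 11 to it, and represent residues by $0,\dots,M-1$.

Split $\mu$ into the parts smaller than $M/2$, forming $\mu^0$, and the other $u$ parts, forming $\mu^1$. Let $\kappa^0$ have the parts $2x$ for $x\in\mu^0$, and let $\kappa^1$ have the parts $2x-M$ for $x\in\mu^1$.

Let $\varepsilon$ have $v$ elements, of which $e$ equal $M-1$. Let $\varepsilon^+$ have the parts $x+1$ for $x\in\varepsilon$. All these partitions fit in the $L\times L$ square, and
$$\begin{aligned}
\lambda^1\cup\lambda^2\cup\lambda^3\cup\kappa^0\cup\kappa^1\cup\varepsilon\cup(M^e)&=\mu^0\cup\mu^0\cup\mu^1\cup\mu^1\cup\varepsilon^+,\\
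\mu^0+\mu^0&=\kappa^0,\\
\mu^1+\mu^1&=\kappa^1+(M^u),\\
\varepsilon^+&=\varepsilon+(1^v).
\end{aligned}$$
Adding the sizes in these identities gives $|\lambda^3|+2w+Me=Mu+v$. Hence $m\mid v$.

Apply Lemma 10 to the four identities, on separate segments of $119$, $15$, $21$ and $14$ blocks. Together with Step 1 this uses exactly $175$ blocks.

**Step 3 (cancellation).** The registers still to be finished hold the $\bar\lambda^i$, the terms on the left sides above, and the complements of the terms on the right sides.

Three of them hold $(M^e)$, $\overline{(M^u)}$ and $\overline{(1^v)}$. In the first two all row lengths are divisible by $m$, and in the third all column lengths are. So these three are finished by legal sweeps.

All the others fall into complementary pairs. The two members of each pair lie in different segments, so they have not yet crossed.

Regard $X'$, the registers and the carriers as units. Keep crossing adjacent units that have not yet crossed, until their original order is reversed. Use cancellation when the members of a pair meet, and an exchange otherwise. Finally, reverse by exchanges the order of the blocks in the long part of each carrier.

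The result is $Y_c\cdots Y_1X'$. Letters from different blocks, counting $X$ as a block, have passed exactly once. Letters within one $Y_i$ have never passed. Within $X$ there were $|\lambda^3|+2w\le\binom{|X|}2+\omega$ passings. ∎

## 6. Upper bound on the diameter. Cayley graphs

**Section outline.** The procedures of Sections 4 and 5 need blocks that cross one another. We use the hook lemma to create such blocks from an arbitrary permutation, and then prove Theorem 1.

### 6.1. Zones and budgets

A *task* is a pair of words $(U,V)$ together with a partition of their letters into *zones*, each contiguous in both words. Two zones *cross* if their order in $U$ differs from their order in $V$. If the zones have sizes $n_i$, the *budget* of the task is
$$\sum_i\binom{n_i}2+\sum_{\{i,j\}\text{ crossing}}n_in_j.$$

Let $x,z,a,b$ be as in Lemma 5, with $z\ge2m$. A zone of size $x+b+a+z$ can be *refined* as follows.

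1. Label a letter of the zone $0$ if it is among the first $b+z$ letters of the zone in $V$, and $1$ otherwise.
2. By Lemma 5, rearrange the zone in $U$ into four consecutive parts $X,B,A,Z$ with labels $1^x,0^b,1^a,0^z$. This costs at most $ab$.
3. By Theorem 4, rearrange the zeros of the zone in $V$ so that the letters of $B$ precede those of $Z$. Likewise rearrange the ones so that the letters of $X$ precede those of $A$. This costs at most $bz+xa$.

The four new zones stand in the orders $XBAZ$ and $BZXA$. Their crossing pairs are $\{X,B\}$, $\{X,Z\}$ and $\{A,Z\}$. Each crosses the same outside zones as the old zone did.

The budget has dropped by $ab+bz+xa$, which pays for steps 2 and 3. Routes are reversible. So if the new task can be solved at cost at most its budget plus $\omega$, the same is true of the old task.

### 6.2. Proof of Theorem 1

Let $\pi$ lie in the group. Start from the task $(\pi,\mathrm{id})$ with one zone and budget $N$.

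**Step 1 (refinement).** Choose $s\equiv n\pmod{4m}$ with $3m\le s<7m$. Put
$$y_i=14^iL,\qquad z_i=y_i-L+s.$$
Then $n\ge10^{11}k>y_8$.

Refine the single zone with $x=y_7$, $z=z_7$, $b=6y_7$ and $a=n-7y_7-z_7$. Then, for $i=6,\dots,0$, refine every zone of type $X$ or $Z$ from the previous round. Such a zone has size $y_{i+1}$ or $z_{i+1}$. Use $x=y_i$ and $a=b=6y_i$, with $z=y_i$ or $z=z_i$ respectively.

Call the $256$ zones of type $X$ or $Z$ from the last round *leaves*, and call the rightmost leaf in $U$ the *root*. The resulting task has these properties:

- Any two leaves cross, and every other zone crosses some leaf.
- The root has size $s$, and the other leaves have size $L$.
- Every zone except the root has size divisible by $4m$.

**Step 2 (order of the crossings).** Let $K$ consist of the root and $175$ other leaves. Call a zone outside $K$ *low* if it precedes some member of $K$ in both $U$ and $V$, and *high* otherwise.

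Consider the order (low zones, $K$, high zones), with each group ordered as in $U$. Consider also the same order with $K$ reversed.

Both orders keep every non-crossing pair in its original order. Indeed, suppose that $P$ precedes $Q$ in both $U$ and $V$. If $Q$ is high, the claim is clear. Otherwise $P$ precedes a member of $K$ in both words. Since members of $K$ cross, $P$ lies outside $K$ and is low, and the claim follows.

Now go from the order in $U$, through these two orders, to the order in $V$, using bubble sort on zones at each stage. Every crossing pair is swapped exactly once, and no other pair is swapped. The middle stage reverses the adjacent zones of $K$.

**Step 3 (sorting inside the zones).** Fix a leaf $Y_0\notin K$. Give each zone except the root a *parent* that it crosses:

- a zone that is not a leaf gets any leaf that it crosses;
- a non-root member of $K$ gets $Y_0$;
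- a leaf outside $K$ gets the root.

This defines a rooted tree, none of whose edges joins two members of $K$.

When a zone is swapped with its parent, use Proposition 7 or its mirror image, with the parent as $W$. For the middle stage use the mirror image of Proposition 8, with the root as $X$. Perform all other swaps by exchanges.

Each zone now undergoes a sequence of permutations of its positions. One of them can be chosen freely. The others are side effects, determined by the free permutations of its children. Make the choices in an order with children before parents. For each zone, choose the free factor so that the product is the permutation required by $V$.

It remains to check the parity condition of Proposition 8 for even $m$. In that case $\pi$ is even, and so is every route used outside the middle stage. Hence the middle stage must be an even permutation. Reversing the order of the zones of $K$ is even, because $L$ is even. So the free permutation of the root is even.

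**Step 4 (counting).** By Propositions 7 and 8, the cost is at most the budget of the final task plus $\omega$. By Section 6.1, the word length of $\pi$ is therefore at most
$$\Big\lfloor\frac{N+\omega}m\Big\rfloor=\Big\lceil\frac{N-1}m\Big\rceil+[m\text{ odd}]=F_k(n).$$
Proposition 2 gives the matching lower bound. ∎

## 7. Quasi-polynomials for diameters. Periods, last layer, starting point

**Section outline.** We compare Theorem 1 with the general conjecture in [Chervov2026, §8.5].

**Corollary 12.** *For $n\ge10^{11}k$ the following hold.*

1. *$D_k(n)=\frac{n(n-1)}{2(k-1)}+Q_0(n)$, where $Q_0$ has least period $k-1$ for even $k$ and $2(k-1)$ for odd $k$.*
2. *The last layer contains exactly one of $R$ and $R'$.*
3. *Which of the two it contains is periodic in $n$, with period $k-1$ for even $k$ and least period $4$ for odd $k$.*

*Proof.* The value $Q_0(n)$ determines $N\bmod m$ and is determined by it. Since $\binom{n+\tau}2-\binom n2=n\tau+\binom\tau2$, a number $\tau$ is a period exactly when $m$ divides both $\tau$ and $\binom\tau2$. This gives (1).

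Part (2) follows from Proposition 2, Theorem 1 and parity.

For odd $k$, the last layer contains $R$ exactly when $N$ is even. For even $k$, it contains $R$ exactly when $N\equiv D_k(n)\pmod2$. In that case $m$ is odd, and replacing $n$ by $n+m$ increases $N$ by some $mt$ and $D_k(n)$ by $t$. This gives (3). ∎

The conjecture predicts period $k-1$ in part (3) for all $k$, so it needs a correction when $k\equiv3\pmod4$. It also predicts that the quasi-polynomial is valid from $n=2k$. Since $F_k(2k)\le2k+2$, the next theorem disproves this.

**Theorem 13.** *For all sufficiently large $k$ we have $D_k(2k)>2k+(2k)^{2/3}$.*

*Proof.* Put
$$n=2k,\quad r=n^{2/3},\quad T=\lceil10^{-6}n\rceil,\quad\eta=1/300,\quad q=10^8.$$
Divide the positions, and also the values, into $q$ intervals of nearly equal length. Call $\pi$ *typical* if it has no increasing subsequence longer than $r$, and each of the $q^2$ cells contains at most $2n/q^2$ points $(i,\pi(i))$. All but $o(n!)$ permutations are typical (Section 8). The group has at least $n!/2$ elements, so it suffices to show that only $o(n!)$ typical permutations can be sorted in at most $n+r$ moves.

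**Step 1 (few repeats).** Consider such a sorting sequence. The letters that never jump form an increasing subsequence, so at least $n-r$ letters jump. Thus at most $2r$ moves are *repeats*, made by a letter that has jumped before.

At least $T-4r$ letters therefore make their only jump during the first $T$ moves. These letters are in increasing order at time $T$.

**Step 2 (a large drift is necessary).** A move changes the positions of all $k$ letters in its window by the same amount $\pm1$ modulo $k$. For the letter starting at position $x$, let $S_x$ be the sum of these signs over the first $T$ moves. Its position at time $T$ is $x+S_x+jk$ with $|j|\le2$.

Suppose that $|S_x|\le\eta T$ for all $x$. Among the letters found in Step 1, choose at least $(T-4r)/10$ that have the same $j$ and start in intervals whose indices have the same parity.

Two chosen letters from different intervals start more than $n/q-1>2\eta T$ apart. They have the same order at times $0$ and $T$, so they are increasing in $\pi$. Hence the cells occupied by the chosen letters form a chain, and there are fewer than $2q$ of them. This gives $(T-4r)/10\le4n/q$, which is false for large $n$.

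So $|S_x|>\eta T$ for some $x$.

**Step 3 (counting sequences).** There are $n+2$ generators. For independent uniformly random generators, $S_x$ is the value at time $T$ of a martingale with increments bounded by $1$. By the Azuma–Hoeffding inequality, the number of choices for the first $T$ moves is at most
$$2n\,e^{-\eta^2T/2}(n+2)^T.$$

The length of the sequence, the times of the later repeats and those repeats themselves can be chosen in $e^{O(r\log n)}=e^{o(n)}$ ways.

At time $T$, at most $n-T+2r$ letters have not jumped. Only positions $k$ and $k+1$ allow jumps in both directions. So when $f$ letters have not jumped, at most $f+2$ moves are not repeats. These moves contribute at most $\lfloor n-T+2r+2\rfloor!=(n-T)!\,e^{o(n)}$ choices.

Each sequence sorts just one permutation, and $n^T(n-T)!\le n!\,e^{T^2/(n-T)}$. The number of permutations in question is therefore at most
$$n!\,\exp\Big(-T\Big(\frac{\eta^2}2-\frac T{n-T}\Big)+o(n)\Big).$$
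Since $\eta^2/2>5\cdot10^{-6}$ and $T/(n-T)<2\cdot10^{-6}$ for large $n$, this is $o(n!)$. ∎

**Open questions.** For large $k$, the true starting point lies between $2k$ and $10^{11}k$. We have not determined its constant. We also leave open the generating sets without inverses and the wrapped cycles of [Chervov2026].

## 8. Reminder. Background

**The generated group.** Jordan's theorem states that a primitive subgroup of $S_n$ containing a $3$-cycle contains $A_n$ [Dixon1996]. Let $n\ge2k$. The consecutive cycles act transitively, and those that fix $n$ act transitively on the other points. So the group is $2$-transitive. The cycles on $[1,k]$ and $[k,2k-1]$ share one point, so their commutator is a $3$-cycle. The sign of a $k$-cycle then decides between $A_n$ and $S_n$.

**Azuma–Hoeffding inequality** [Azuma1967]. If a martingale starts at $0$ and has increments of absolute value at most $1$, then its value $S$ at time $T$ satisfies $\Pr(|S|\ge t)\le2e^{-t^2/(2T)}$.

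**Typical permutations.** A uniform permutation has an increasing subsequence of length $\ell$ with probability at most $\binom n\ell/\ell!\le(e^2n/\ell^2)^\ell$. This tends to $0$ for $\ell\ge n^{2/3}$. The number of points in a cell is hypergeometric, with mean $(1+o(1))n/q^2$ and variance at most its mean. Chebyshev's inequality gives the cell condition with probability tending to $1$.
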